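# Extremal regression with exogenous covariates and arbitrarily dependent innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel inference on conditional heavy tails keeps its i.i.d. form under strong mixing. We determine how much of this survives when the response is driven monotonically by scalar innovations that are independent of the (mixing) covariates but may depend on each other arbitrarily. For the kernel estimator of an intermediate quantile, we give a necessary and sufficient condition for the i.i.d. Gaussian limit, and show that no dependence makes the estimator asymptotically more concentrated. In a smooth Hall-type class with known constants, a ratio of two conditional tail indices admits confidence intervals that are asymptotically valid uniformly over all innovation sequences. With undersmoothing, their cost in length is arbitrarily small whenever the tail empirical distribution of the innovations is consistent, at any speed. For the tail index itself, an interval with such validity cannot shrink, even on independent data. Under polynomial β-mixing of the innovations we find the minimax exponents of both problems. They differ when mixing is slow.

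*Keywords and phrases:* Conditional quantiles, exogeneity, heavy tails, long memory, minimax lower bounds, tail index.

## 1. Introduction

### 1.1. Motivation

The upper tail of a heavy-tailed response $Y$ given a covariate $X\in\mathbb R^p$ is summarized by its high conditional quantiles $q(\tau|x)$ and its tail index $\gamma(x)$. Kernel estimators of these quantities were analyzed for i.i.d. data in [9]. Daouia, Stupfler and Usseglio-Carleve [10] proved that their Gaussian limits are unchanged under α-mixing. A functional version, covering the conditional Hill estimator, was obtained under β-mixing in [4]. In both papers the pairs $(X_t,Y_t)$ must mix sufficiently fast.

Two of the three model classes in [10, Section 4], the location-scale and the nonlinear regression models, have the form
$$Y_t=q(U_t|X_t),\qquad (U_t)\text{ independent of }(X_t).\tag{1}$$
Here the covariates only select which innovations are seen near a given point, so one may ask whether the innovations need to mix at all.

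There is a hint in [10] itself. Its main simulation study uses $U_t=(U_{t-1}+I_t)/5$, with $I_t$ i.i.d. uniform on $\{0,\dots,4\}$, which is the autoregression of [7]. That sequence is described in [10] as α-mixing, but it is not, because $U_{t-1}=5U_t \bmod 1$ (compare [1]). The reported intervals nevertheless perform well.

The analogous question has been studied in mean regression with random design. Under long memory, the limit law of a kernel smoother depends on the bandwidth [8], and the minimax cost of dependence is that of estimating an additive constant [12, 20]. These works are the closest in spirit to ours. Extremes under long memory are treated without covariates in [15, 17]. We know of no such theory for conditional extremes, where only a vanishing fraction of the innovations matters and dependence may keep that fraction out of the sample altogether.

### 1.2. Contribution and outline of the paper

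Section 2 replaces mixing of the innovations in the quantile limit theorem of [10] by a condition that is necessary and sufficient in model (1). It also shows that independence is the best case for that estimator.

Section 3 shows that, in a smooth Hall-type class, dependence acts on a suitable tail index estimator through one random factor common to all covariate values. This needs only consistency of the tail empirical distribution of the innovations. The factor cancels in ratios $\gamma(x_1)/\gamma(x_0)$, which measure how the tail varies with the covariate. What the cancellation requires can be checked on the data, so we obtain intervals that are asymptotically valid for every innovation sequence. For i.i.d. covariates we also construct a finite-sample confidence set that shrinks under ergodicity alone.

Section 4 proves that no such method exists for the tail index itself, and computes both minimax exponents when the β-mixing coefficients of the innovations are at most $j^{-a}$. For example, take one covariate, two derivatives and second-order parameter $-1$, for which [10] obtains the rate $n^{-2/7}$. This exponent is attainable for the tail index exactly when $a\ge2$, and for a ratio exactly when $a\ge2/5$.

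Section 5 gives examples, and the Appendix contains all proofs. Autoregressive covariates and asymmetric least squares expectiles are outside our scope. We write $\bar F=1-F$, $\log_+y=\log\max(y,1)$, and $\Phi$ for the standard normal distribution function.

## 2. Extremal quantile regression without mixing innovations

### 2.1. Framework

**Condition $\mathcal E$.** Model (1) holds with $U_t\in(0,1)$, where $q(\cdot|x')$ is the quantile function of a continuous distribution function $F(\cdot|x')$.

The innovations may be nonstationary or deterministic, and their law may change with $n$. We call them *standard* if each $U_t$ is uniform, in which case $F(\cdot|x')$ is the law of $Y_t$ given $X_t=x'$. Put
$$W_t=-\log(1-U_t),\qquad G_n(v)=\frac1n\#\{t\le n:U_t>1-v\}.$$
We work at one or two covariate values. Let $B_h$ be the union of the closed balls of radius $h$ around them.

**Condition $\mathcal X$.** The sequence $(X_t)$ is stationary with strong mixing coefficients $\alpha_X(j)=o(j^{-2})$. Its density $g$ is continuous and positive at the points considered. As $h\to0$, $\mathbb P(X_0\in B_h,X_j\in B_h)$ is $o(h^p)$ for each $j\ge1$, and is $O(h^{2p})$ uniformly in $j\ge j_0$ for some $j_0$.

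At a single point, the last requirement is condition $\mathcal B_p$ of [10]. Conditions $\mathcal E$ and $\mathcal X$ are in force throughout. The kernel $K$ is a bounded density supported in the unit ball. Unless stated otherwise,
$$h=h_n\to0,\qquad\varepsilon=1-\tau_n\to0,\qquad k=nh^p\varepsilon\to\infty.$$

Let $\widehat q_n(\tau|x)$ be the $\tau$-quantile of the $Y_t$ with weights $K_t=K((x-X_t)/h)$, and let $\widehat g_n(x)=\sum_tK_t/(nh^p)$. Let $\kappa_n$ be the probability measure with density proportional to $K((x-\cdot)/h)g(\cdot)$.

**Condition $\mathcal R$.** There is a constant $B$ such that, for all $u>0$ and $z\in\mathbb R$, the level $y_n(u,z)=q(1-u\varepsilon|x)\{1+(B+\gamma(x)z)/\sqrt k\}$ satisfies
$$\sup_{\|x'-x\|\le h}\Big|\frac{\bar F(y_n(u,z)|x')}{u\varepsilon}-1\Big|\to0,\qquad \sqrt k\Big(\int\frac{\bar F(y_n(u,z)|x')}{u\varepsilon}\,\kappa_n(dx')-1\Big)\to-z.$$

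This condition does not involve serial dependence. It follows from either set of tail, smoothness and bias assumptions in [10, Theorem 2.1]; see Section A.2.

### 2.2. Intermediate quantile estimation

Define the normalized error
$$Q_n(u)=\frac1{\gamma(x)}\Big\{\sqrt k\Big(\frac{\widehat q_n(1-u\varepsilon|x)}{q(1-u\varepsilon|x)}-1\Big)-B\Big\}$$
and the full-sample tail discrepancy
$$D_n(u,z)=\frac{\sqrt k}{u\varepsilon}\int\big\{G_n(\bar F(y_n(u,z)|x'))-\bar F(y_n(u,z)|x')\big\}\,\kappa_n(dx').$$

**Theorem 2.1.** *Assume that the innovations are standard and that $\mathcal R$ holds. Let $\omega^2=\int K^2/g(x)$.*

*(i) For all $u,z>0$,*
$$\limsup_{n\to\infty}\mathbb P(-z<Q_n(u)\le z)\le2\Phi(z\sqrt u/\omega)-1.$$

*(ii) For distinct $u_1,\dots,u_J>0$, the convergence*
$$(Q_n(u_j))_{j\le J}\xrightarrow{d}\mathcal N\big(0,\ \omega^2[1/\max(u_j,u_l)]_{j,l}\big)$$
*holds if and only if $D_n(u_j,z)\to0$ in probability for every $j$ and every $z\in\mathbb R$.*

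The covariance in (ii) is that of [10]. The criterion holds as soon as
$$\sup_{v\le C\varepsilon}\operatorname{Var}G_n(v)=o(h^{-p}\varepsilon/n)\quad\text{for every }C.\tag{2}$$
Dependence may thus inflate the variance of the total number of exceedances by any factor $o(h^{-p})$, and nothing more is needed from the innovations. By (i), symmetric intervals based on the i.i.d. limit are never asymptotically conservative, even under negative dependence.

## 3. Ratios of conditional tail indices

### 3.1. Framework

Fix $x_0\ne x_1$ and constants $s,\nu>0$ and $M>\gamma_*>0$, all treated as known.

**Condition $\mathcal H$.** On two fixed disjoint balls centered at $x_0$ and $x_1$, there are functions $\gamma\ge\gamma_*$ and $c$, with Hölder norms of order $s$ at most $M$, such that $\bar F>0$ and
$$|\log_+y+\gamma(x')\log\bar F(y|x')-c(x')|\le M\max(y,1)^{-\nu},\qquad y\in\mathbb R.$$

We also write $\mathcal H$ for the class of continuous families $F$ satisfying this condition, a conditional version of the class in [13]. The number $\rho=-\nu\gamma_*$ plays the role of the second-order parameter. With $L_t=\log_+Y_t$, we have for $X_t$ in the two balls
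$$L_t=\gamma(X_t)W_t+c(X_t)+e_t,\qquad|e_t|\le Me^{-\nu L_t}\le Ce^{-\nu\gamma(X_t)W_t}\le Ce^{\rho W_t}.\tag{3}$$
Our target is $\theta=\theta(F)=\gamma(x_1)/\gamma(x_0)$. Throughout this section, $h^{\min(s,1)}\log(1/\varepsilon)\to0$.

**Condition $\mathcal T$.** For every $u>0$, $G_n(u\varepsilon)/\varepsilon\to u$ in probability.

Unlike the criterion of Theorem 2.1, condition $\mathcal T$ involves no rate.

### 3.2. Estimation and extrapolation

Under $\mathcal T$, individual empirical quantiles can be very irregular at the scale $k^{-1/2}$, so we use a smooth score. Let $\psi$ be a nondecreasing $C^2$ function that vanishes on $(-\infty,0]$ and is a positive constant on some $[A,\infty)$. Put
$$\Psi(r)=\int_0^r\psi,\qquad\phi(r)=(\psi(r),\,r\psi(r)-\Psi(r))^\top,\qquad\bar\phi=(\bar\phi_1,\bar\phi_2)^\top=\int\phi(r)e^{-r}dr.$$
With $\mathbf v_t=(x_i-X_t)/h$, let $(\widehat P_i,\widehat S_i)$ minimize
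$$\sum_{t=1}^nK(\mathbf v_t)\Big[S(\mathbf v_t)\,\Psi\Big(\frac{L_t-P(\mathbf v_t)}{S(\mathbf v_t)}\Big)+\varepsilon\{\bar\phi_1P(\mathbf v_t)+\bar\phi_2S(\mathbf v_t)\}\Big]\tag{4}$$
over polynomials $P,S$ of degree less than $s$, with $S>0$ on the closed unit ball. If there is no minimizer, take $(0,1)$. The criterion is convex, by Huber's concomitant scale construction [14]. Set $\widehat\gamma(x_i)=\widehat S_i(0)$ and $\widehat\theta=\widehat\gamma(x_1)/\widehat\gamma(x_0)$.

Let $\mathbf m$ be the vector of monomials of degree less than $s$, starting with 1. Define
$$H=\int\psi'(r)\begin{pmatrix}1&r\\r&r^2\end{pmatrix}e^{-r}dr,\qquad\Sigma=\int\phi\phi^\top e^{-r}dr,\qquad\Gamma_j=\int K^j\mathbf m\mathbf m^\top,$$
$$V_\psi=(H^{-1}\Sigma H^{-1})_{22},\qquad V_K=(\Gamma_1^{-1}\Gamma_2\Gamma_1^{-1})_{11},\qquad V=V_\psi V_K\Big(\frac1{g(x_0)}+\frac1{g(x_1)}\Big).$$

**Theorem 3.1.** *Assume $\mathcal H$ and $\mathcal T$, where $F$ may depend on $n$. Put $\eta_n=h^s\log(1/\varepsilon)+\varepsilon^{|\rho|}$. There is a function $\lambda_n$ of the innovations alone, tending to 1 in probability, such that*
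$$\widehat\gamma(x_i)=\lambda_n\gamma(x_i)+O_{\mathbb P}(k^{-1/2}+\eta_n),\qquad i=0,1.$$
*If $\sqrt k\,\eta_n\to0$, then*
$$\sqrt k\Big(\frac{\widehat\gamma(x_i)}{\lambda_n\gamma(x_i)}-1\Big)_{i=0,1}\xrightarrow{d}\mathcal N\Big(0,\ V_\psi V_K\operatorname{diag}\Big(\frac1{g(x_0)},\frac1{g(x_1)}\Big)\Big),\tag{5}$$
*and hence $\sqrt k\log(\widehat\theta/\theta)\xrightarrow{d}\mathcal N(0,V)$. The score $\psi$ can be chosen so that $V_\psi$ is arbitrarily close to 1.*

For $s\le2$ and symmetric $K$, we have $V_K=\int K^2$. The value $V_\psi=1$ then corresponds to the conditional Hill estimator [4], while the quantile-based estimator of [10] has constant about 1.245. The factor $\lambda_n$ may converge arbitrarily slowly without affecting the ratio.

The same cancellation transfers an extreme quantile from one covariate value to another.

**Corollary 3.2.** *Fix $F\in\mathcal H$. Assume $\mathcal T$, $\sqrt k\,\eta_n\to0$ and $d_n=\log\{\varepsilon/(1-\tau_n')\}\to\infty$. If $q(\tau'_n|x_0)$ is known, then*
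$$\widetilde q=\exp\big[\widehat P_1(0)+\widehat\theta\{\log q(\tau_n'|x_0)-\widehat P_0(0)\}\big]$$
*satisfies $(\sqrt k/d_n)\log\{\widetilde q/q(\tau_n'|x_1)\}\xrightarrow{d}\mathcal N(0,\gamma^2(x_1)V)$.*

### 3.3. Confidence sets valid for all innovation sequences

Let $\widehat V$ be $V$ with $\widehat g_n$ in place of $g$. For $\alpha\in(0,1)$, let $I_n$ be the interval with endpoints $\widehat\theta\exp\{\pm\Phi^{-1}(1-\alpha/2)(\widehat V/k)^{1/2}\}$.

Put $\widehat\ell_i(u)=\log_+\widehat q_n(1-u\varepsilon|x_i)$. For $\iota\in(0,1)$, consider two checks:

- (a) For $i=0,1$, $\sqrt k\,e^{-\nu\widehat\ell_i(1)}\le\iota$ and $\widehat\ell_i(1)\le2M\log(1/\varepsilon)$.
- (b) For some $\widehat\sigma\in[\gamma_*,M]$, $|\widehat\ell_0(u)-\widehat\ell_0(1)+\widehat\sigma\log u|\le\iota$ for all $u\in[\iota,1/\iota]$.

They ask that the observed thresholds be in a suitable range and that a local Pareto quantile plot be nearly straight. Let $I_n^\iota=I_n$ if both are passed, and $I_n^\iota=(0,\infty)$ otherwise.

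**Theorem 3.3.** *Suppose that $\sqrt k\,\eta_n\to0$.*

*(i) For every $\alpha'>\alpha$ there is $\iota>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{F\in\mathcal H}\ \inf_{(U_1,\dots,U_n)\in(0,1)^n}\mathbb P(\theta(F)\in I_n^\iota)\ge1-\alpha'.$$

*(ii) Under $\mathcal H$ and $\mathcal T$, $\mathbb P(I_n^\iota=I_n)\to1$ for every fixed $\iota$.*

In (i) only the covariates are random. By conditioning, the bound holds uniformly over all laws of the innovations. The proof does not give a numerical value of $\iota$.

For i.i.d. covariates, finite-sample coverage is possible by inverting a randomization test, in the tradition described in [16]. Independence between exceedances and covariates is also used in [19] to test tail index homogeneity.

Take $h$ small enough that the cubes $x_i+[-h,h]^p$ lie in the balls of $\mathcal H$. Divide each cube into a fixed number of congruent cubic cells. Choose this number so large that the supremum norm on the cube of any polynomial of degree less than $s$ is at most twice its maximum modulus over any choice of one point per cell. This is possible by equivalence of norms on polynomials.

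For a candidate $F'\in\mathcal H$, let $W'_t=-\log\bar F'(Y_t|X_t)$. For cells $E,E'$ of either cube, put
$$G'_E(w)=\min\Big(\varepsilon,\frac{\#\{t:X_t\in E,\ W'_t>w\}}{\#\{t:X_t\in E\}}\Big),\qquad T(F')=\sup_w\max_{E,E'}|G'_E(w)-G'_{E'}(w)|.$$
Let $t_\alpha$ be the $(1-\alpha)$-quantile of this statistic when the $W'_t$ are replaced by i.i.d. continuous variables and the cell counts are held fixed. Define
$$\widetilde I_n=\{\theta(F'):F'\in\mathcal H,\ T(F')\le t_\alpha\},$$
with $\widetilde I_n=(0,\infty)$ if a cell is empty. We do not address the computation of this set.

**Theorem 3.4.** *Let the covariates be i.i.d. and $F\in\mathcal H$.*

*(i) For every $n$, every $\varepsilon\in(0,1]$ and every innovation sequence, $\mathbb P(\theta\in\widetilde I_n)\ge1-\alpha$.*

*(ii) Take $\varepsilon=1$, $h\to0$ and $nh^p\to\infty$. Then $\operatorname{diam}\widetilde I_n\to0$ in probability for every stationary ergodic sequence of standard innovations.*

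*(iii) Under the standing tuning assumptions and $\mathcal T$, $\operatorname{diam}\widetilde I_n=O_{\mathbb P}(k^{-1/2}+\eta_n)$.*

## 4. Lower bounds

We first show that inference of this kind is confined to scale-invariant features of the function $\gamma$. The argument is in the spirit of [2].

**Proposition 4.1.** *Consider the conditional Pareto models $Y_t=e^{\gamma(X_t)W_t}$ with a fixed covariate process. Fix $n$, a positive function $\gamma$, a number $\lambda>1$ and a functional $\Theta$. Suppose that, when the tail index function is $\lambda\gamma$, a confidence set covers $\Theta(\lambda\gamma)$ with probability at least $1-\alpha$ for all stationary, geometrically β-mixing standard innovations. Then, for i.i.d. standard innovations and tail index function $\gamma$, it contains $\Theta(\lambda\gamma)$ with probability at least $1-\lambda\alpha$.*

For example, a 95% interval for $\gamma(x)$ that is valid in all these models contains both $\gamma(x)$ and $2\gamma(x)$ with probability at least 0.85 under independence, whatever the sample size.

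We now impose a mixing rate. Fix a covariate process satisfying $\mathcal X$. For $a>0$, let $\mathcal P_a$ consist of the models (1) with $F\in\mathcal H$ and stationary standard innovations whose β-mixing coefficients satisfy $\beta_U(j)\le j^{-a}$. Call $e^*$ the *minimax exponent* of a parameter $\Theta$ if
$$\inf_{\widehat\Theta}\sup_{\mathcal P_a}\mathbb P(|\widehat\Theta-\Theta|>n^{-e})$$
tends to 0 for $e<e^*$ and has lower limit at least $1/2$ for $e>e^*$. The infimum is over all functions of the time-ordered sample.

**Theorem 4.2.** *Put $b=1/|\rho|$ and $d=p/s$. Over $\mathcal P_a$, the minimax exponents $e_\theta$ of $\gamma(x_1)/\gamma(x_0)$ and $e_\gamma$ of $\gamma(x_1)$ are given by*
$$\frac1{e_\theta}=\max\Big\{2+b+d,\ \ b+\frac ba\Big\},\qquad\frac1{e_\gamma}=\max\Big\{2+b+d,\ \ b+\frac ba+\max\Big(2,1+\frac1a\Big)\Big\}.$$
*Both upper bounds are achieved by suitably tuned minimizers of (4).*

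The term $2+b+d$ gives the exponents found in [10] when $s=1,2$. The ratio retains this exponent if and only if $a\ge b/(2+d)$, a range that can include nonsummable mixing coefficients.

The two problems differ for a simple reason. For a ratio, dependence is harmful only when it keeps the relevant tail out of the sample. For the index itself, the frequencies within that tail must also be accurate. If $p=1$, $s=2$, $\rho=-1$ and $a=2/5$, then $e_\theta=2/7$ while $e_\gamma=1/7$.

## 5. Innovation processes covered by the theory

*Uniform autoregression.* Let $r\ge2$ be an integer, and let $(U_t)$ be the stationary solution of $U_t=(U_{t-1}+I_t)/r$, with $I_t$ i.i.d. uniform on $\{0,\dots,r-1\}$.

**Proposition 5.1.** *With these innovations, $((X_t,Y_t))$ is not α-mixing, but (2) and $\mathcal T$ hold.*

The covariate in [10, Section 6.1] is a smooth increasing transform of a Gaussian GARCH(1,1) process with finite variance. It is geometrically β-mixing [6], and its conditional density given the past is locally bounded. So $\mathcal X$ holds in $(0,1)$, and Theorem 2.1 supplies the quantile limit theory for that design with deterministic tuning sequences.

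*Gaussian long memory.* Let $U_t=\Phi(Z_t)$, where $(Z_t)$ is a stationary standard Gaussian sequence with correlations $r_j\sim Cj^{-D}$, $C>0$ and $0<D<1$.

**Proposition 5.2.** *If $n\varepsilon\ge n^{c}$ for some $c>0$, then $\mathcal T$ holds. Suppose also that $kn^{-D}\to\infty$ and that $\mathcal R$ holds with its supremum of order $O(k^{-1/2})$, as under the Lipschitz assumptions of [10]. Then $|Q_n(1)|\to\infty$ in probability.*

In this regime, quantile intervals of the i.i.d. order of length have coverage tending to zero, while Theorems 3.1 and 3.3 remain applicable.

## Appendix: Proofs

### A.1. Sums over arbitrary sets of times

The following lemma extends a kernel central limit theorem (compare [5]) to arbitrary sets of times.

**Lemma A.1.** *Let $T_n$ be a set of $N$ integers. For $t\in T_n$, let $f_t=f_{n,t}$ be uniformly bounded deterministic functions vanishing outside $B_h$. Put $S_n=\sum_{t\in T_n}f_t(X_t)$.*

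*(i) $\operatorname{Var}S_n=\sum_t\mathbb Ef_t^2(X_t)+o(Nh^p)$, uniformly in $T_n$ and the $f_t$.*

*(ii) If $Nh^p\to\infty$ and $\sum_t\mathbb Ef_t^2(X_t)/(Nh^p)\to\sigma^2$, then $(S_n-\mathbb ES_n)/\sqrt{Nh^p}\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

*Proof.* Let $p_j=\mathbb P(X_0\in B_h,X_j\in B_h)$. A covariance at lag $j$ is bounded in modulus by $C\min(p_j+h^{2p},\alpha_X(j))$. Splitting the sum over $j$ at $\iota h^{-p}$ bounds it by $C\iota h^p+o(h^p)$, for every fixed $\iota>0$. This gives (i).

For (ii), take $l\sim\iota_n^2N^{1/3}$ and $r\sim\iota_nN^{1/3}$, with $\iota_n\to0$ so slowly that $l\to\infty$ and $N\alpha_X(l)/r\to0$. List $T_n$ in increasing order and divide it into alternating blocks of $r$ and $l$ elements. By (i), the short blocks and the remainder are negligible, and the variances of the long blocks add up to $(\sigma^2+o(1))Nh^p$. By the inequality of [18], the characteristic function of the sum of the long blocks differs from the product of their characteristic functions by at most $16(N/r)\alpha_X(l)\to0$.

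It remains to check Lindeberg's condition, and we may pass to subsequences. If $Nh^{3p}\ge1$, then $r=o(\sqrt{Nh^p})$ and the condition is immediate.

If $Nh^{3p}<1$, then $rh^p\to0$. The number $m$ of visits to $B_h$ in a long block satisfies
$$\mathbb Em(m-1)\le2r\sup\sum_{j\in\mathcal J}p_j=o(rh^p),$$
where the supremum is over sets $\mathcal J$ of at most $r$ positive lags. The centered block sum is bounded by $C(m+1)$. For large $n$ it exceeds a fixed multiple of $\sqrt{Nh^p}$ only if $m\ge2$, and its square is then at most $Cm(m-1)$. Summing over the blocks finishes the proof. ∎

### A.2. Proof of Theorem 2.1

*Validity of $\mathcal R$ under the assumptions of [10].* We use the notation of that paper. Local uniformity in its second-order condition, together with $\sqrt kA(1/\varepsilon|x)=O(1)$, gives
$$\bar F(y_n|x)=u\varepsilon\{1-(z+B/\gamma(x)+o(1))/\sqrt k\}.$$
Under $\mathcal L_\omega$, we have $\bar F(y_n|x')/\bar F(y_n|x)=1+O(h\log(1/\varepsilon))$ on the window. Hence $\mathcal R$ holds with $B=0$ if $\sqrt kh\log(1/\varepsilon)\to0$.

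Under $\mathcal{KS}$, $\mathcal D_g$ and $\mathcal D_\omega$, expanding the exponential shows that the $\kappa_n$-average of this ratio is
$$1+\tfrac12h^2\log^2y_n\Big\{\int K(\mathbf v)(\mathbf v^\top\boldsymbol\mu(x))^2d\mathbf v+o(1)\Big\}.$$
Since $\log y_n\sim\gamma(x)\log(1/\varepsilon)$, convergence of $\sqrt kh^2\log^2\varepsilon$ gives $\mathcal R$ for a suitable constant $B$.

*A conditional approximation.* Define
$$M_n(u,z)=\sqrt k\Big(1-\frac1{u\varepsilon}\int G_n(\bar F(y_n(u,z)|x'))\,\kappa_n(dx')\Big).$$
This is nondecreasing in $z$. As the innovations are standard, $\mathbb EM_n(u,z)\to z$ and $M_n-\mathbb EM_n=-D_n$. We claim that
$$\mathbb P(Q_n(u)\le z\mid U_1,\dots,U_n)=\Phi(\sqrt u\,M_n(u,z)/\omega)+o_{\mathbb P}(1).\tag{6}$$

Let $f_t(x')=K((x-x')/h)\mathbb 1\{U_t>F(y_n(u,z)|x')\}$. Outside the event $\sum_tK_t=0$, whose probability vanishes,
$$Q_n(u)\le z\iff\sum_tf_t(X_t)-u\varepsilon\sum_tK_t\le0.$$
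The conditional mean of this difference is $-(1+o(1))ug(x)\sqrt kM_n(u,z)$. Its second term has variance $O(\varepsilon k)=o(k)$.

By $\mathcal R$, there are $v_n^\pm\sim u\varepsilon$ enclosing $\bar F(y_n(u,z)|\cdot)$ on the window. Markov's inequality gives $G_n(v_n^+)=O_{\mathbb P}(\varepsilon)$ and $G_n(v_n^+)-G_n(v_n^-)=o_{\mathbb P}(\varepsilon)$. It therefore suffices to prove (6) along deterministic arrays for which both $G_n(v_n^\pm)/\varepsilon$ tend to the same finite $u'$.

The function $f_t$ is the whole kernel for at least $nG_n(v_n^-)$ indices, and is nonzero for at most $nG_n(v_n^+)$. If $u'=u$, Lemma A.1(ii) gives asymptotic normality with variance $kug(x)\int K^2$, and (6) follows. If $u'\ne u$, then $|M_n|\to\infty$ while the variance is $O(k)$, so (6) follows from Chebyshev's inequality.

*Part (i).* Let $\ell_n=\{M_n(u,z)-M_n(u,-z)\}/2\ge0$, so that $\mathbb E\ell_n\to z$. The function $f(\ell)=2\Phi(\ell\sqrt u/\omega)-1$ is strictly concave on $[0,\infty)$. Among intervals of a given length, the centered one uniquely maximizes Gaussian measure. Hence
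$$\Phi\Big(\frac{\sqrt uM_n(u,z)}\omega\Big)-\Phi\Big(\frac{\sqrt uM_n(u,-z)}\omega\Big)\le f(\ell_n)\le f(z)+f'(z)(\ell_n-z).\tag{7}$$
Taking expectations and using (6) proves (i).

*Part (ii).* If the Gaussian limit holds, the expected gaps in both inequalities of (7) tend to zero. The second gap forces $\ell_n\to z$ in probability. The first then forces $M_n(u,z)+M_n(u,-z)\to0$. Thus $D_n(u,\pm z)\to0$, and the case $z=0$ follows by monotonicity.

Conversely, the stated condition gives $M_n(u_j,z_j)\to z_j$ and $G_n(u_j\varepsilon)/\varepsilon\to u_j$ in probability. Apply Lemma A.1(ii) conditionally to linear combinations of the $J$ sums. After centering and division by $\sqrt k$, they are jointly asymptotically normal with covariances $g(x)\min(u_j,u_l)\int K^2$. Dividing the $j$th sum by $u_jg(x)$ gives the result. ∎

### A.3. Proofs of Theorem 3.1 and Corollary 3.2

**Proposition A.2.** *Let $F=F_n\in\mathcal H$ and let the innovations be deterministic. Suppose that $\mu_n\to\infty$, $h^{\min(s,1)}\mu_n\to0$, $\sigma_n$ is bounded away from 0 and ∞, and*
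$$\Lambda_n=\frac1{n\varepsilon}\sum_t\delta_{(W_t-\mu_n)/\sigma_n}\quad\text{satisfies}\quad\Lambda_n((r,\infty))\to e^{-r}\quad(r\in\mathbb R).\tag{8}$$
*Put $\eta'_n=h^s\mu_n+\max_ie^{-\nu\gamma(x_i)\mu_n}$ and $\delta_n=k^{-1/2}+\eta'_n$. There are $\mu'_n=\mu_n+o(1)$ and*
$$\lambda_n=\sigma_n+O\Big(\Big\|\int\phi\,d\Lambda_n-\bar\phi\Big\|\Big)=\sigma_n+o(1),\tag{9}$$
*determined by $(\Lambda_n,\mu_n,\sigma_n)$, such that*
$$\widehat P_i(0)=\gamma(x_i)\mu'_n+c(x_i)+O_{\mathbb P}(\delta_n),\qquad\widehat\gamma(x_i)=\lambda_n\gamma(x_i)+O_{\mathbb P}(\delta_n).$$
*If $\sqrt k\,\eta'_n\to0$, then (5) holds.*

*Proof. Step 1: exact centering.* The map
$$(m,\lambda)\mapsto\bar\phi-\int\phi((r-m)/\lambda)\,\Lambda_n(dr)$$
is the gradient of the convex function $\int\lambda\Psi((r-m)/\lambda)\Lambda_n(dr)+\bar\phi_1m+\bar\phi_2\lambda$. The function $\phi$ is bounded and vanishes on $(-\infty,0]$, and $\phi'(r)=\psi'(r)(1,r)^\top$ is supported in $[0,A]$. By (8), the map and its derivative therefore converge locally uniformly. The limit vanishes at $(0,1)$, where its derivative is the positive definite matrix $H$.

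Hence the map has a zero $(m_n,\lambda'_n)$ within $O(\|\int\phi\,d\Lambda_n-\bar\phi\|)$ of $(0,1)$. Set $\mu'_n=\mu_n+\sigma_nm_n$, $\lambda_n=\sigma_n\lambda_n'$ and $R_t=(W_t-\mu'_n)/\lambda_n$. The $R_t$ still satisfy the convergence in (8), and
$$\sum_{t=1}^n\{\phi(R_t)-\varepsilon\bar\phi\}=0.\tag{10}$$

*Step 2: the score.* At $x_i$, write $K_t=K(\mathbf v_t)$, $\mathbf m_t=\mathbf m(\mathbf v_t)$ and
$$\mathbb S_i=k^{-1/2}\sum_tK_t\{\phi(R_t)-\varepsilon\bar\phi\}\otimes\mathbf m_t.$$
Since $\mathbb E(K_t\mathbf m_t)$ does not depend on $t$, (10) gives $\mathbb E\mathbb S_i=0$ exactly. The part involving $\varepsilon\bar\phi$ has variance $O(\varepsilon)$. Lemma A.1(ii), applied on $\{t:R_t>0\}$, shows that $\mathbb S_0$ and $\mathbb S_1$ converge jointly to independent $\mathcal N(0,g(x_i)\Sigma\otimes\Gamma_2)$ vectors.

*Step 3: linearization.* Let $P^0$ and $S^0$ be the Taylor polynomials at $x_i$ of $\gamma\mu'_n+c$ and $\lambda_n\gamma$, written in the variable $\mathbf v$. By (3), for $X_t$ in the window and $R_t\ge-1$,
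$$L_t=P^0(\mathbf v_t)+S^0(\mathbf v_t)R_t+O(\eta'_n(1+|R_t|)).$$
For $R_t<-1$, monotonicity of $q(\cdot|X_t)$ gives $L_t\le P^0(\mathbf v_t)-S^0(\mathbf v_t)+O(\eta'_n)$.

Take $P=P^0+\xi_1^\top\mathbf m$ and $S=S^0+\xi_2^\top\mathbf m$, with $\|\xi\|\le C_0\delta_n$ for a fixed $C_0$. Let $R_t(\xi)=(L_t-P(\mathbf v_t))/S(\mathbf v_t)$. For large $n$, $\phi(R_t(\xi))=\phi(R_t)$ unless $R_t\in[-1,A+1]$. There are $O(n\varepsilon)$ such indices, and for those in the window,
$$R_t(\xi)-R_t=\widetilde e_t-\frac{\xi_1^\top\mathbf m_t+R_t\xi_2^\top\mathbf m_t}{\lambda_n\gamma(x_i)}+o(\delta_n)$$
uniformly, where $\widetilde e_t=O(\eta_n')$ does not depend on $\xi$.

The gradient of (4) is $-\sum_tK_t\{\phi(R_t(\xi))-\varepsilon\bar\phi\}\otimes\mathbf m_t$. By Taylor's formula and Lemma A.1(i), this gradient divided by $k$ equals
$$\frac{g(x_i)}{\lambda_n\gamma(x_i)}(H\otimes\Gamma_1)\xi-k^{-1/2}\mathbb S_i+E_n+o_{\mathbb P}(\delta_n),\tag{11}$$
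uniformly in $\xi$, where $E_n=O_{\mathbb P}(\eta_n')$ does not depend on $\xi$.

For large $C_0$, the radial derivative on the sphere $\|\xi\|=C_0\delta_n$ is thus positive with probability arbitrarily close to 1. By convexity, minimizers then exist and all lie inside the sphere. If $\sqrt k\eta'_n\to0$, setting (11) to zero and using Step 2 gives (5). ∎

*Proof of Theorem 3.1.* Take $\mu_n=\log(1/\varepsilon)$ and $\sigma_n=1$, so that $\eta'_n\le\eta_n$. Under $\mathcal T$, every subsequence has a further subsequence along which (8) holds almost surely. Apply Proposition A.2 conditionally on the innovations.

For the last assertion, evaluate the formula for $V_\psi$ at $\psi(r)=r_+^\vartheta$, with $0<\vartheta<1$. It gives
$$\frac1{\Gamma(1+\vartheta)^2}\int_0^\infty r^{2\vartheta}\Big(\frac r{1+\vartheta}-1\Big)^2e^{-r}dr,$$
which tends to 1 as $\vartheta\downarrow0$. This $\psi$ is a pointwise limit of admissible scores bounded by $1+r_+$. After integration by parts in $H$, dominated convergence applies to both $H$ and $\Sigma$. ∎

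*Proof of Corollary 3.2.* Let $d'_n=-\log(1-\tau'_n)-\mu'_n=d_n+o_{\mathbb P}(1)$. Condition $\mathcal H$ and Proposition A.2 give
$$\log q(\tau'_n|x_i)-\widehat P_i(0)=\gamma(x_i)d'_n+O_{\mathbb P}(k^{-1/2}).$$
Hence $\log\{\widetilde q/q(\tau'_n|x_1)\}=\gamma(x_1)d'_n(\widehat\theta/\theta-1)+O_{\mathbb P}(k^{-1/2})$, and Theorem 3.1 applies. ∎

### A.4. Proof of Theorem 3.3

Let $w_n(v)$ be the $(\lfloor nv\rfloor+1)$th largest of $W_1,\dots,W_n$. Let $\widehat w_i(u)$ be their kernel-weighted $(1-u\varepsilon)$-quantile at $x_i$. By Lemma A.1(i), any fixed set of $\lfloor nu\varepsilon\rfloor$ indices has relative kernel weight $u\varepsilon(1+o_{\mathbb P}(1))$. So, for fixed $u>0$ and $r>1$,
$$w_n(ru\varepsilon)\le\widehat w_i(u)\le w_n(u\varepsilon/r)\tag{12}$$
with probability tending to 1, uniformly over innovation sequences.

By monotonicity, $\widehat\ell_i(u)$ lies between the infimum and supremum of $\log_+q(1-e^{-\widehat w_i(u)}|\cdot)$ on the window. Condition $\mathcal H$ therefore gives
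$$|\widehat\ell_i(u)-\gamma(x_i)\widehat w_i(u)-c(x_i)|\le C\{h^{\min(s,1)}(1+\widehat w_i(u))+e^{\rho\widehat w_i(u)}\}.\tag{13}$$

Under $\mathcal T$, (12) and (13) imply $\widehat\ell_i(u)=-\gamma(x_i)\log(u\varepsilon)+c(x_i)+o_{\mathbb P}(1)$. By monotonicity this holds locally uniformly in $u$, which proves (ii).

Suppose that (i) fails. Then, along a subsequence, there are $\iota_n\to0$, families $F_n\in\mathcal H$ and deterministic innovations such that, with probability greater than $\alpha'$, both checks are passed and $\theta\notin I_n$.

By a diagonal argument we can choose, for each $n$ in the subsequence, a covariate realization that passes the checks, in such a way that (12) eventually holds for each rational pair $(u,r)$. For these realizations put $\mu_n=\widehat w_0(1)$ and $\sigma_n=\widehat\sigma/\gamma(x_0)$.

The checks and (13) give $\mu_n\to\infty$, $\mu_n=O(\log(1/\varepsilon))$ and $\widehat w_0(u)=\mu_n-\sigma_n\log u+o(1)$. Then (12) gives
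$$w_n(u\varepsilon)=\mu_n-\sigma_n\log u+o(1),$$
which is (8). It also gives $\widehat w_1(1)=\mu_n+o(1)$. Check (a), (13) and $\sqrt kh^s\log(1/\varepsilon)\to0$ now imply $\sqrt k\eta'_n\to0$.

These conclusions concern only the deterministic innovations and $F_n$. Proposition A.2 thus applies and, since $\widehat g_n$ is consistent, gives $\mathbb P(\theta\notin I_n)\to\alpha$. This is a contradiction. ∎

### A.5. Proof of Theorem 3.4

*Coverage.* For $F'=F$, we have $W'_t=W_t$. Condition on the innovations, on the set of times at which a cube is visited, and on the cell counts. All assignments of those times to cells with these counts are equally likely. Breaking ties among the $W_t$ by time can only increase $T(F)$, and the resulting statistic has the reference distribution. This proves (i).

*Random error.* Order the times by decreasing $W_t$, and let $N_E(j)$ count the visits to $E$ among the first $j$. Put $\pi_E=\mathbb P(X\in E)\asymp h^p$. Kolmogorov's inequality gives
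$$\max_{j\le\lceil n\varepsilon\rceil}|N_E(j)-j\pi_E|=O_{\mathbb P}(\sqrt k),$$
while $N_E(n)=n\pi_E(1+O_{\mathbb P}((nh^p)^{-1/2}))$. Write $G_E$ for $G'_E$ when $F'=F$. Using monotonicity for larger $j$,
$$\max_E\sup_w\big|G_E(w)-\min(\varepsilon,G_n(e^{-w}))\big|=O_{\mathbb P}(\varepsilon/\sqrt k),\tag{14}$$
uniformly over innovation sequences.

For i.i.d. standard innovations, $\mathbb P(t_\alpha>z)\le\mathbb P(T(F)>z)/\alpha$. As $t_\alpha$ depends only on the covariates, (14) yields $t_\alpha=O_{\mathbb P}(\varepsilon/\sqrt k)$. Let $\zeta=O_{\mathbb P}(\varepsilon/\sqrt k)$ be a positive upper bound for both $t_\alpha$ and the left side of (14).

*One level.* Let $F'$ be accepted, with functions $\gamma',c'$. For $3\zeta<v<\varepsilon-3\zeta$ and a fixed cell $E_0$, put
$$w_\pm=w_n(v\mp3\zeta),\qquad w'=\inf\{w:G'_{E_0}(w)\le v\}.$$
In each cell, the proportion with $W_t\ge w_-$ is at least $v+2\zeta$, and the proportion with $W'_t>w'$ is at most $v+\zeta$. Some observation in the cell therefore has $W_t\ge w_-$ and $W'_t\le w'$. Applying $\mathcal H$ to both families gives, at its covariate value,
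$$\gamma'w'+c'\ge\gamma w_-+c-Ce^{\rho w_-}.$$

Likewise, each cell contains an observation with $W_t\le w_+$ and $W'_t\ge w'$. Choose $y\ge Y_t$ with $\bar F(y|X_t)=e^{-w_+}$. Applying $\mathcal H$ to both families at $y$ gives, at this covariate value,
$$\gamma'w'+c'\le\gamma w_++c+Ce^{\rho w_+}.$$
In particular, $0\le w'\le C(1+w_+)$.

By continuity, the function $D=\gamma'w'+c'-\gamma w_--c$ has modulus at most $C(w_+-w_-+e^{\rho w_-})$ at some point of each cell. On each cube, $D$ is within $Ch^s(1+w_+)$ of a polynomial of degree less than $s$. The choice of cells thus gives
$$|D(x_i)|\le C\{w_+-w_-+e^{\rho w_-}+h^s(1+w_+)\},\qquad i=0,1.\tag{15}$$

*Two levels.* Let $12\zeta\le u<\varepsilon/4$. Each of $(u,2u)$ and $(3u,4u)$ contains at least $u/(12\zeta)$ disjoint closed intervals of length $6\zeta$. In each we can therefore choose $v$ with
$$w_+-w_-\le12(\zeta/u)\{w_n(u)-w_n(4u)\}.$$
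Subtract the two resulting versions of $D(x_i)$. This removes $c$ and $c'$, and (15) bounds $\gamma'(x_i)\Delta'-\gamma(x_i)\Delta$. Here $\Delta'$ and $\Delta\ge w_n(2u)-w_n(3u)$ do not depend on $i$. Eliminating $\Delta'$ gives
$$|\theta(F')-\theta(F)|\le C\,\frac{(\zeta/u)\{w_n(u)-w_n(4u)\}+e^{\rho w_n(4u)}+h^s(1+w_n(u))}{w_n(2u)-w_n(3u)}.$$

Under ergodicity, $w_n(u)\to\log(1/u)$ for fixed $u$, so this bound tends to at most $Cu^{|\rho|}$. Letting $u\downarrow0$ proves (ii). Under $\mathcal T$, the choice $u=\varepsilon/5$ proves (iii). ∎

### A.6. Proofs of the lower bounds

We use chains with rare persistent states, a device familiar from counterexamples such as those of [11]. Let a state variable be nonzero with probability $\pi$. At each time, redraw it from its law with probability $1/L$, and otherwise keep it. Given the states, draw the innovations independently, each with a law depending only on the current state.

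The joint law of two states at lag $j$ is a mixture of the product law and, with weight $(1-1/L)^j$, the diagonal law. Both give mass at least $1-2\pi$ to $(0,0)$. Hence
$$\beta_U(j)\le2\pi e^{-j/L}.$$
For small $\pi$ and a suitable constant $c_a$, the choice $L=c_a\pi^{-1/a}$ gives $\beta_U(j)\le j^{-a}$. The expected number of nonzero draws affecting the sample is then at most
$$\pi(1+n/L)=O(\pi+n\pi^{1+1/a}).\tag{16}$$

*Proof of Proposition 4.1.* For standard innovations, $\lambda W_t$ has density $\lambda^{-1}e^{-z/\lambda}\ge\lambda^{-1}e^{-z}$. Take $\pi=1-1/\lambda$. Let $\lambda W_t$ be standard exponential in state 0, and give it the normalized residual density in state 1. These innovations are standard.

If the state remains 0, the sample with index function $\lambda\gamma$ has the law $\mathbb P_0$ of the sample with index function $\gamma$ and i.i.d. innovations. Thus
$$\alpha\ge\lambda^{-1}(1-1/L)^n\,\mathbb P_0(\Theta(\lambda\gamma)\text{ is not covered}).$$
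Let $L\to\infty$. ∎

*Proof of Theorem 4.2: lower bounds.* Let $e$ exceed the claimed exponent, and choose $e'$ strictly between them. Put
$$\delta=n^{-e'},\qquad\delta'=\delta/\log^2n,\qquad h=\delta^{1/s},\qquad\varepsilon=\delta^b,\qquad w^*=\log(1/\varepsilon).$$
By the two-point argument, it suffices to find two models in $\mathcal P_a$ whose parameters differ by order $\delta'\gg n^{-e}$ and whose sample laws are $o(1)$ apart in total variation.

The first model is always $\log Y_t=\gamma_*W_t$. In the first three cases, the second is
$$\log Y_t=\gamma_*\{W_t+\delta'\varphi(X_t)(W_t-w^*)_+\}.\tag{17}$$
Here either $\varphi\equiv1$, or $\varphi$ is a fixed smooth bump with values in $[0,1]$, rescaled to the ball of radius $h$ around $x_1$, with $\varphi(x_1)=1$.

In (17), $\gamma=\gamma_*(1+\delta'\varphi)$ and $c=-\gamma_*\delta'w^*\varphi$. The Hölder norms of $\gamma-\gamma_*$ and $c$ tend to zero. The remainder in $\mathcal H$ vanishes above $w^*$. Below $w^*$ it is $O(\delta'w^*)=o(\delta)$, whereas $\max(y,1)^{-\nu}\ge\delta$ there. So (17) belongs to $\mathcal H$ for large $n$.

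*Case 1: $e'(2+b+d)>1$, either parameter.* Use the bump and i.i.d. innovations, as in the classical argument of [13]. The models differ only in the means of the exponential excesses above $w^*$ inside the window. Their Kullback–Leibler divergence is $O(nh^p\varepsilon\delta'^2)\to0$.

*Case 2: $e'(b+b/a)>1$, the ratio.* Use the bump. Let the state have the law of $W\mathbb 1\{W>w^*\}$, with $W$ standard exponential, so that $\pi=\varepsilon$. If the state is nonzero, let $W_t$ equal it. Otherwise draw $W_t$ from the exponential law conditioned on $[0,w^*]$. By (16), with probability tending to 1 no nonzero state occurs, and the two samples then coincide.

*Case 3: $e'(2+b+b/a)>1$, the index.* Use $\varphi\equiv1$ and the innovations of Case 2. Both samples are the same function of the excesses of $\log Y/\gamma_*$ over $w^*$ at the nonzero draws, and of other variables whose law is common to the two models. Those excesses are independent exponentials with mean 1 or $1+\delta'$. By (16), the divergence is $O((\varepsilon+n\varepsilon^{1+1/a})\delta'^2)\to0$.

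*Case 4: $e'(1+b)(1+1/a)>1$, the index.* Use i.i.d. innovations in the first model. In the second, let $Z=\log Y/\gamma_*$ be independent of the covariates, with density
$$f_1(z)=(1-\pi)e^{-z+\delta'(z-w^*)_+},\qquad z>0.$$
Normalization gives $\pi\sim\varepsilon\delta'$. Above $w^*$ the tail of $Y$ is exactly Pareto, with $\gamma=\gamma_*/(1-\delta')$ and $c=O(\delta'w^*)$. Below $w^*$, $\mathbb P(Z>z)=e^{-z}(1+O(\delta'))$, so the remainder in $\mathcal H$ is again $O(\delta'w^*)$.

Since $f_1(z)\ge(1-\pi)e^{-z}$, we can let $Z_t$ be standard exponential in state 0 and give it the normalized residual density in state 1. By (16), the total variation distance between the samples is $O(\pi+n\pi^{1+1/a})\to0$.

These four cases cover all terms in the two maxima.

*Upper bounds.* Now take $e<e'$, with $e'>0$ smaller than the claimed exponent, and define $\delta,h,\varepsilon$ as above. Then $k\ge\delta^{-2}$ and $\eta_n=O(\delta\log n)$. It suffices to treat an arbitrary sequence of models in $\mathcal P_a$.

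Let $f=f_n$ be uniformly bounded and vanish outside an interval of length $O(\varepsilon)$. Divide time into blocks of length $L=\lceil n^{1/(a+1)}\log n\rceil$. By Berbee's coupling [3], the odd blocks, and likewise the even blocks, can be replaced by independent copies outside an event of probability $O(n\beta_U(L)/L)=o(1)$. Covariances of the $f(U_t)$ at lag $j$ are $O(\min(\varepsilon,j^{-a}))$. Their sum over $j\le L$ is $O(\varepsilon^{1-1/a}\log n)$ if $a\ge1$, and $O(L^{1-a})$ if $a<1$. Chebyshev's inequality gives
$$\frac1{n\varepsilon}\sum_t\{f(U_t)-\mathbb Ef(U_t)\}=O_{\mathbb P}\Big((n\varepsilon^{1+1/a})^{-1/\max(2,\,1+1/a)}\log n\Big).\tag{18}$$

If $e'<e_\theta$, the right side vanishes. Taking indicators for $f$ proves $\mathcal T$, and Theorem 3.1 gives $\widehat\theta-\theta=O_{\mathbb P}(\delta\log n)$.

If $e'<e_\gamma$, the right side is $O_{\mathbb P}(\delta\log n)$. Apply (18) to the coordinates of $\phi(W_t-\log(1/\varepsilon))$, whose mean is $\varepsilon\bar\phi$. By (9), $\lambda_n-1=O_{\mathbb P}(\delta\log n)$. Hence $\widehat\gamma(x_1)-\gamma(x_1)=O_{\mathbb P}(\delta\log n)$. In both cases the error is $o_{\mathbb P}(n^{-e})$. ∎

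### A.7. Proofs for the examples

*Proof of Proposition 5.1.* We have $U_0=r^jU_j\bmod1$ and $U_t=F(Y_t|X_t)$. The event $\{U_0\le1/2\}$ is therefore determined both by $(X_0,Y_0)$ and by $(X_j,Y_j)$, so every α-mixing coefficient equals $1/4$.

Also $U_j=r^{-j}(U_0+I)$, where $I$ is uniform on $\{0,\dots,r^j-1\}$ and independent of $U_0$. Hence $|\mathbb P(U_j>1-v\mid U_0)-v|\le r^{-j}$, which gives $\operatorname{Var}G_n(v)\le3v/n$. Both (2) and $\mathcal T$ follow. ∎

*Proof of Proposition 5.2.* Let $v=u\varepsilon$ and $z=\Phi^{-1}(1-v)$, so that $z^2=O(\log n)$. The derivative of a bivariate normal orthant probability with respect to the correlation is the bivariate density. For $j>\sqrt{n\varepsilon}$ this gives, uniformly,
$$|\operatorname{Cov}(\mathbb 1\{Z_0>z\},\mathbb 1\{Z_j>z\})|\le Cr_je^{-z^2/(1+r_j)}\le Cr_jz^2e^{r_jz^2}v^2=o(v^2).$$
The remaining lags contribute $O((n\varepsilon)^{-1/2})$ to $\operatorname{Var}(G_n(v)/v)$. This proves $\mathcal T$.

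Let $\widehat Z$ be the kernel-weighted $(1-\varepsilon)$-quantile of the $Z_t$. For fixed $C_1$, the strengthened form of $\mathcal R$ shows that $|Q_n(1)|\le C_1$ forces $1-\Phi(\widehat Z)=\varepsilon(1+O(k^{-1/2}))$. This confines $\widehat Z$ to a deterministic interval of length $O(k^{-1/2})$.

Write $Z_t=b_t\bar Z+Z'_t$, where $\bar Z$ is the sample mean and $(Z'_t)$ is independent of it. Both $\operatorname{Var}\bar Z$ and $\operatorname{Cov}(Z_t,\bar Z)$ are of order $n^{-D}$, uniformly in $t\le n$, so the $b_t$ are bounded below by a positive constant. Given the covariates and $(Z'_t)$, the quantile $\widehat Z$ thus increases with $\bar Z$ at a slope bounded away from zero. Therefore
$$\mathbb P(|Q_n(1)|\le C_1)=O(k^{-1/2}n^{D/2})+o(1)\to0.\qquad∎$$
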